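# Bilevel Optimization: Amortized Inner Loops and Optimal Dependence on the Upper-Level Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest known methods for nonconvex-strongly-convex bilevel optimization take $O(\kappa^3/\epsilon)$ outer steps and spend about $\sqrt\kappa$ oracle calls per step on the lower level. We determine when this inner cost is necessary. With $p$ upper-level variables and an unrestricted number of lower-level variables, the number of exact oracle calls needed to reach $\|\nabla\Phi\|^2\le\epsilon$ is
$$\widetilde\Theta\Big(\frac{\kappa^3}{\epsilon}\min\big\{\sqrt\kappa,\;1+\sqrt p\,\epsilon^{1/4}\big\}\Big)$$
for all $p\gtrsim\log^2(\kappa/\epsilon)$. The upper bound holds for every $p$ and has no logarithmic factor. It is attained by a new algorithm, lazyBiO, which corrects its hypergradient with a rarely updated Jacobian of the lower-level solution. For $p\le\epsilon^{-1/2}$, lazyBiO makes $O(1)$ calls per outer step on average, regardless of the size and conditioning of the lower level. The lower bound holds for all randomized algorithms with access to values, gradients and Hessian-vector products.

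## 1 Introduction

Hyperparameter optimization, meta-learning and Stackelberg games lead to the problem
$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y).\tag{1}$$
Here $g(x,\cdot)$ is strongly convex with condition number $\kappa$, and $\Phi$ may be nonconvex.

Ji, Yang and Liang (2021) showed that approximate implicit differentiation (AID) with warm starts reaches $\|\nabla\Phi\|^2\le\epsilon$ in $O(\kappa^3/\epsilon)$ outer steps. Each step approximately solves the lower-level problem and a linear system. With accelerated solvers the total is $\widetilde O(\kappa^{7/2}/\epsilon)$. Chen, Ji and Zhang (2026) proved the lower bound $\Omega(\kappa^{5/2}/\epsilon)$ for deterministic algorithms and left the gap open.

These bounds ignore the number $p$ of upper-level variables. In hyperparameter optimization, $p$ is often modest, while the lower level is a large and ill-conditioned training problem. This raises two questions.

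- Can an algorithm avoid the cost of a lower-level solve at every outer step, without taking more steps and without any dependence on $q$?
- What is the optimal complexity as a joint function of $\kappa$, $\epsilon$ and $p$?

**Table 1.** Total oracle calls to reach $\|\nabla\Phi\|^2\le\epsilon$. Theorem 2 assumes $p\gtrsim\log^2(\kappa/\epsilon)$.

| | $p\le\epsilon^{-1/2}$ | $\epsilon^{-1/2}\le p\le\kappa\epsilon^{-1/2}$ | $p\ge\kappa\epsilon^{-1/2}$ |
|---|---|---|---|
| AID-BiO (Ji et al., 2021) | $O(\kappa^4\epsilon^{-1})$ | $O(\kappa^4\epsilon^{-1})$ | $O(\kappa^4\epsilon^{-1})$ |
| Accelerated inner loop (Chen et al., 2026) | $\widetilde O(\kappa^{7/2}\epsilon^{-1})$ | $\widetilde O(\kappa^{7/2}\epsilon^{-1})$ | $\widetilde O(\kappa^{7/2}\epsilon^{-1})$ |
| **lazyBiO (Theorem 1)** | $O(\kappa^3\epsilon^{-1})$ | $O(\kappa^3\sqrt p\,\epsilon^{-3/4})$ | $O(\kappa^{7/2}\epsilon^{-1})$ |
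| **Lower bound (Theorem 2)** | $\widetilde\Omega(\kappa^3\epsilon^{-1})$ | $\widetilde\Omega(\kappa^3\sqrt p\,\epsilon^{-3/4})$ | $\widetilde\Omega(\kappa^{7/2}\epsilon^{-1})$ |

### 1.1 Main Contributions

We first give an algorithm that improves on $\kappa^{7/2}/\epsilon$ whenever $p\ll\kappa/\sqrt\epsilon$. Its hypergradient error is controlled by the product of two distances: the distance travelled since the last lower-level solve, and the distance travelled since the last Jacobian update. Both operations can therefore be infrequent. For $p\le\epsilon^{-1/2}$, the factor $\sqrt\kappa$ disappears.

We then prove that this rate is optimal in all three regimes of Table 1, up to a factor $\log^3(\kappa/\epsilon)$. The lower bound makes no span or zero-respecting assumption. Thus the optimal exponent of $\kappa$ moves from $3$ to $7/2$ as $p$ grows, and both ends of the transition are determined up to logarithms.

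### 1.2 Related Work

**Bilevel algorithms.** Nonasymptotic analysis of (1) goes back to Ghadimi and Wang (2018). Ji et al. (2022) compared short and long inner loops, and Chen, Ma and Zhang (2025) obtained near-optimal dependence on $\epsilon$ using gradients alone. For noisy first-order oracles, which we do not treat, see Pan and Yang (2026).

**Ingredients of our algorithm.** Predicting a solution by its Jacobian is standard in continuation methods (Allgower and Georg, 1990). Franceschi et al. (2017) compute hypergradients from this Jacobian. Residual corrections that turn an error into a product of errors appear in Pierce and Giles (2000), and Ablin, Peyré and Moreau (2020) study a related effect. Doikov, Chayti and Jaggi (2023) reuse Hessians to obtain square-root dependence on dimension in single-level problems. Our contribution is the combination of these ideas on two time scales, and its analysis under the assumptions of Ji et al. (2021).

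**Lower bounds.** We use the method of hiding random directions and comparing with a truncated oracle (Woodworth and Srebro, 2016; Carmon et al., 2020). Chen et al. (2026) delay a nonconvex chain by lower-level quadratics, with $p$ equal to the chain length. Single-level hardness is now known even in constant dimension (arXiv:2612.39689; Ou and Paudice, 2027). Our proof does not use those results, because it needs a chain that can be encoded in a strongly convex function with Lipschitz Hessian. Conditioning a random matrix on adaptive products follows Braverman et al. (2020).

## 2 Algorithm

Write the Jacobian of $\nabla_yg$ as $\mathcal H(x,y)=[\,B\;\;H\,]$, where $B\in\mathbb R^{q\times p}$ and $H=\nabla_y^2g$. With all terms evaluated at $(x,y^*(x))$, implicit differentiation gives
$$J(x):=\frac{\partial y^*(x)}{\partial x}=-H^{-1}B,\qquad v^*(x):=H^{-1}\nabla_yf,\qquad\nabla\Phi(x)=\nabla_xf-B^\top v^*(x).$$
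Given approximations $y,v,\widehat J$ of $y^*,v^*,J$, we use the estimator
$$\widehat\nabla\Phi(x)=\nabla_xf-B^\top v+\widehat J^\top(\nabla_yf-Hv),\tag{2}$$
evaluated at $(x,y)$. The first two terms are the AID estimator. The last term corrects for an outdated $v$.

Let $\mathsf{AGD}$ denote $D=\lceil20\sqrt\kappa\rceil$ steps of Nesterov's accelerated method, started from the current approximation. For a linear system, it is applied to the associated convex quadratic. Under the normalization of Section 3, set
$$\eta=\frac{\sqrt\epsilon}{\kappa},\qquad\beta=\frac{\sqrt\epsilon}{120\kappa^3},\qquad N=\big\lceil(p\eta)^{-1/2}\big\rceil.$$

**Algorithm 1 (lazyBiO).** Set $x_0=0$ and initialize $y,v,\widehat J$ as in Appendix B. If $p\eta>1$, keep $\widehat J=0$ throughout. For $k=0,1,\dots$:

1. If $N$ divides $k$, update $y$ by $\mathsf{AGD}$ on $g(x_k,\cdot)$. Then update $v$ by $\mathsf{AGD}$ on $Hv=\nabla_yf$ at $(x_k,y)$.
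2. If $p\eta\le1$ and $pN$ divides $k$, update each column of $\widehat J$ by $\mathsf{AGD}$ on $H\widehat J=-B$ at $(x_k,y)$.
3. Compute (2). If $\|\widehat\nabla\Phi(x_k)\|\le\frac34\sqrt\epsilon$, return $x_k$.
4. Set $x_{k+1}=x_k-\beta\,\widehat\nabla\Phi(x_k)/\|\widehat\nabla\Phi(x_k)\|$ and $y\leftarrow y+\widehat J(x_{k+1}-x_k)$.

A Jacobian update costs $p$ solves and occurs once per $p$ executions of step 1. Steps 1 and 2 therefore have the same amortized cost up to a constant.

## 3 Definitions and Assumptions

We use the deterministic setting of Ji et al. (2021), whose rates treat the Lipschitz constants and initial errors as constants. We normalize these to one.

**Assumption 1.** The function $g$ is twice continuously differentiable and $1/\kappa$-strongly convex in $y$, where $\kappa\ge1$.

**Assumption 2.** The maps $f$, $\nabla f$, $\nabla g$ and $\mathcal H$ are $1$-Lipschitz in $(x,y)$. Matrices carry the operator norm.

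**Assumption 3.** $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$.

**Definition 1.** An *oracle call* specifies a point $(x,y)$ and a direction $u\in\mathbb R^{p+q}$. It returns $f$, $g$, $\nabla f$, $\nabla g$ and $\nabla^2g\cdot u$ at that point. An output $\bar x$ is *$\epsilon$-accurate* if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

The product $\nabla^2g\cdot u$ covers both Jacobian- and Hessian-vector products. In particular, (2) costs one call. Define
$$\mathcal T(\kappa,\epsilon,p)=\frac{\kappa^3}{\epsilon}\min\big\{\sqrt\kappa,\;1+\sqrt p\,\epsilon^{1/4}\big\}.$$

## 4 Main Results for Bilevel Optimization

### 4.1 Complexity of lazyBiO

We first bound the error of the estimator. Let
$$Z=\begin{bmatrix}I\\ \widehat J\end{bmatrix},\qquad\theta(x)=\|\mathcal H(x,y^*(x))Z\|.$$
Thus $\theta(x)$ is the residual of $\widehat J$ in the equation that defines $J(x)$.

**Proposition 1.** Under Assumptions 1 and 2,
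$$\|\widehat\nabla\Phi(x)-\nabla\Phi(x)\|\le\|Z\|(1+\|v\|)\|y-y^*(x)\|+\theta(x)\|v-v^*(x)\|.$$

Keeping $\theta\le1/N$ reduces the effect of the error in $v$ by a factor $N$. Through step 4, it also slows the growth of the error in $y$ by a factor $N$.

**Theorem 1.** Suppose Assumptions 1–3 hold and $0<\epsilon\le1$. For all $p$ and $q$, Algorithm 1 returns a point with $\|\nabla\Phi\|^2\le\epsilon$ after $O(\kappa^3/\epsilon)$ outer steps and $O(\mathcal T(\kappa,\epsilon,p))$ oracle calls. The hidden constants are absolute.

### 4.2 A Matching Lower Bound

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\ge C$, $0<\epsilon\le c$ and $p\ge C\log^2(\kappa/\epsilon)$. There is a dimension $q$ such that, for every randomized algorithm making at most
$$\frac{c\,\mathcal T(\kappa,\epsilon,p)}{\log^3(\kappa/\epsilon)}$$
oracle calls, some instance on $\mathbb R^p\times\mathbb R^q$ satisfying Assumptions 1–3 has
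$$\Pr\big[\|\nabla\Phi(\bar x)\|^2\ge4\epsilon\big]\ge\tfrac34.$$
In particular, the output $\bar x$ is not $\epsilon$-accurate.

The proof has three parts.

First, a smooth binary counter forces the algorithm to discover about $\kappa^3/\epsilon$ random directions in order. The counter reuses its coordinates, so it fits in polylogarithmic dimension.

Second, about once every $N$ directions, the next direction stays hidden until the algorithm approximately solves a linear system in $I-rQ$, where $Q$ is a random unitary matrix. An exact identity for the conditional mean of the resolvent shows that this takes $\Omega(\sqrt\kappa)$ further calls. The subspace of right-hand sides is replaced after about $p$ such solves, before earlier work becomes useful.

Third, we encode the construction in a strongly convex lower level. Lipschitz continuity of the Hessian requires $N\cdot pN\gtrsim\kappa/\sqrt\epsilon$, up to logarithms. This is the same balance that determines $N$ in Algorithm 1.

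## 5 Applications to Hyperparameter Optimization

Suppose $x$ holds $p$ regularization or data-mixture weights, $y$ holds the model parameters, and the losses satisfy our assumptions. For $p\le\epsilon^{-1/2}$, Theorem 1 bounds all retraining and all linear solves by a constant number of calls per hyperparameter update, on average.

The price is $O(pq)$ memory and $O(pq)$ additional arithmetic per step. For a dense linear model with at least $p$ training examples, this arithmetic is at most of the order of one gradient evaluation.

Data hyper-cleaning has one weight per example, so $p$ may exceed $\kappa/\sqrt\epsilon$. In that regime, Theorem 2 shows that a polynomial improvement requires structure beyond Assumptions 1–3.

## 6 Conclusion

We determined how the complexity of (1) with exact oracles depends on the number of upper-level variables. The inner loop can be fully amortized for $p\le\epsilon^{-1/2}$, and its full cost is unavoidable, up to logarithms, for $p\ge\kappa\epsilon^{-1/2}$. The bounds differ by $\log^3(\kappa/\epsilon)$. The lower bound needs $p\gtrsim\log^2(\kappa/\epsilon)$ and a large $q$, so it does not settle smaller $p$ or the joint dependence on $p$ and $q$.

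# Supplementary Materials

## A Supporting Lemmas

**Lemma 1.** Suppose Assumptions 1 and 2 hold.

1. The map $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz.
2. The map $(x,y)\mapsto H^{-1}\nabla_yf$ is bounded by $\kappa$ and is $2\kappa^2$-Lipschitz. Hence $v^*$ is $4\kappa^3$-Lipschitz.
3. The hypergradient $\nabla\Phi$ is $8\kappa^3$-Lipschitz.
4. If $\|\mathcal H(x,y)Z\|\le1$ at some point, then $\|Z\|\le3\kappa$ and $\theta$ is $6\kappa^2$-Lipschitz.

*Proof.* Item 1 follows from $\|J\|\le\kappa$. Item 2 follows from $\|\nabla_yf\|\le1$ and $\|H_1^{-1}-H_2^{-1}\|\le\kappa^2\|H_1-H_2\|$. The formula for $\nabla\Phi$ then gives the Lipschitz constant $2\kappa+2\kappa^2+4\kappa^3\le8\kappa^3$. For item 4, use $\widehat J=H^{-1}(\mathcal HZ-B)$ and item 1. ∎

**Lemma 2.** On a $1$-smooth, $1/\kappa$-strongly convex function, $\mathsf{AGD}$ reduces the distance to the minimizer by a factor of at least $10$. Applied to all columns of $H\widehat J=-B$, it reduces $\|B+H\widehat J\|$ by the same factor.

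*Proof.* Starting at distance $\delta$, the accelerated method has objective error at most $2\delta^2/(D+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). By strong convexity, the final distance is at most $2\sqrt\kappa\,\delta/D\le\delta/10$.

On a quadratic, the method multiplies the error by a fixed polynomial in $H$. By the first part, this matrix has norm at most $1/10$. It commutes with $H$, so it also multiplies the residual $B+H\widehat J$. ∎

## B Proofs of Proposition 1 and Theorem 1

### B.1 Proof of Proposition 1

Fix $x$ and let $\Delta(y,v)=\nabla f(x,y)-\mathcal H(x,y)^\top v$. The estimator is $Z^\top\Delta(y,v)$. Since $\Delta(y^*,v^*)=(\nabla\Phi(x),0)$, we have $Z^\top\Delta(y^*,v^*)=\nabla\Phi(x)$. The error therefore equals
$$Z^\top\big[\Delta(y,v)-\Delta(y^*,v)\big]-\big(\mathcal H(x,y^*)Z\big)^\top(v-v^*).$$
By Assumption 2, the bracket has norm at most $(1+\|v\|)\|y-y^*\|$. ∎

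### B.2 Proof of Theorem 1

Put $b=\kappa^3\beta=\sqrt\epsilon/120$. We always have $N\le2/\eta$, so
$$6\kappa^2\beta=\frac{\eta}{20}\le\frac1{10N},\qquad8Nb\le\kappa.\tag{3}$$
If $p\eta\le1$, we also have $pN^2\eta\le4$. We show that the following bounds hold at the start of iteration $k$ and at its step 3:
$$\|y-y^*(x_k)\|\le2\kappa\beta,\qquad\|v-v^*(x_k)\|\le8Nb,\qquad\theta(x_k)\le1/N.\tag{4}$$

**Initialization.** Start from $y=v=0$ and $\widehat J=0$. Apply $\mathsf{AGD}$ a total of $O(\log(2\kappa/\epsilon))$ times, first to $y$ and then to $v$. By Lemmas 1 and 2, this gives the first two bounds in (4).

If $p\eta\le1$, also apply step 2 $\lceil\log_{10}(2N)\rceil$ times. The residual at $(0,y)$ is then at most $1/(2N)$, and (3) gives the third bound. If $p\eta>1$, then $\theta=\|B\|\le1=1/N$ everywhere.

**Step 1.** The update gives $\|y-y^*(x_k)\|\le\kappa\beta$. By Lemma 1, the solution of the linear system at $(x_k,y)$ is within $2b$ of $v^*(x_k)$. It is thus within $10Nb$ of the old $v$. After the update, $\|v-v^*(x_k)\|\le3Nb$.

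**Step 2.** Moving between $(x_k,y)$ and $(x_k,y^*(x_k))$ changes $\|\mathcal HZ\|$ by at most $2\kappa\beta\cdot3\kappa\le1/(10N)$. The residual at $(x_k,y)$ is therefore at most $1.1/N$ before the update and $0.11/N$ after it. Hence $\theta(x_k)\le0.21/N$.

Along the next $pN$ steps, $\theta$ grows by at most $pN\eta/20\le0.2/N$. So $\theta\le1/N$ on every segment $[x_k,x_{k+1}]$.

**Step 4.** On such a segment, $\|\widehat J-J(x)\|\le\kappa\theta(x)\le\kappa/N$. Each step therefore adds at most $\kappa\beta/N$ to the error in $y$. It adds at most $4b$ to the error in $v$. Since step 1 recurs every $N$ iterations, (4) follows by induction.

**Descent.** By (3) and (4), $\|v\|\le2\kappa$. Proposition 1 bounds the estimation error by
$$3\kappa\cdot3\kappa\cdot2\kappa\beta+8b=26b<\sqrt\epsilon/4.$$
A returned point is therefore $\epsilon$-accurate. At any other iteration,
$$\Phi(x_{k+1})-\Phi(x_k)\le-\beta\Big(\frac34-\frac14\Big)\sqrt\epsilon+4\kappa^3\beta^2\le-\frac{\epsilon}{300\kappa^3}.$$
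The algorithm thus takes at most $K=300\kappa^3/\epsilon$ steps.

**Oracle calls.** Step 3 uses $O(K)$ calls, and step 1 uses $O(K\sqrt\kappa/N)$. Step 2, including its initialization, uses
$$O\Big(p\sqrt\kappa\Big(\frac{K}{pN}+\log(2N)\Big)\Big)=O(K\sqrt\kappa/N),$$
because $pN^2\le4/\eta\le K$. The remaining initialization uses $O(\sqrt\kappa\log(2\kappa/\epsilon))=O(K)$ calls. Finally, $\sqrt\kappa/N\le\min\{\sqrt\kappa,\sqrt p\,\epsilon^{1/4}\}$. ∎

## C Proof of Theorem 2

Notation in this appendix is local, except that $\eta=\sqrt\epsilon/\kappa$ as before. Put $\mu=1/\kappa$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Derivative tensors carry the operator norm.

It suffices to construct instances with strong convexity $\mu/C$, with Lipschitz constants and initial gap at most $C$, and with $\|y^*(0)\|\le1$. Applying this construction to $(\kappa/C^2,C^2\epsilon)$ and dividing $f$ and $g$ by $C$ then gives Assumptions 1–3.

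### C.1 Parameters

Fix a sufficiently small absolute constant $c_1>0$. The constants $C$ in the estimates below do not depend on $c_1$. Set
$$\ell=\Big\lceil\log_2\frac{\kappa^3}{\epsilon}\Big\rceil,\qquad h=\Big\lfloor\log_2\frac{\kappa^3}{\epsilon\,\ell^{5/2}}\Big\rfloor,\qquad P=\Big\lfloor\frac p{2\ell}\Big\rfloor,\qquad m=\lfloor\sqrt\kappa\rfloor,$$
$$r=1-\frac1m,\qquad n_0=\lfloor c_1m\rfloor,\qquad\zeta=4\sqrt\ell\,\eta,\qquad\lambda=\mu\ell\zeta.$$
Let $\Lambda$ be the largest power of two not exceeding $c_1\min\{P,1/\eta\}$. Let $N_1=2^{k_1}$ be the smallest power of two that is at least $\max\{1/c_1,(\Lambda\eta)^{-1/2}\}$. Put $N_2=2^{k_2}=\Lambda N_1$.

Note that $\ell\le3\log_2(1/\eta)+1$. For sufficiently large $\kappa$ and $P/\ell$, we therefore have $h<\ell$, $n_0\ge1$, $\Lambda\ge2$, and
$$\ell^2\zeta\le c_1,\qquad N_1N_2\ge1/\eta,\qquad\max\{\kappa,N_2\}\le2^h.\tag{5}$$
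Two further dimensions $d\ge P'\ge P$ will be taken large, first $P'$ and then $d$.

In any dimension, let
$$\rho(a)=\sqrt{1+\|a\|^2},\qquad\pi(a)=\nabla\rho(a)=a/\rho(a).$$
The map $\pi$ and its first three derivatives are bounded independently of the dimension. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### C.2 Adaptive Products with a Random Unitary Matrix

Let $Q$ be Haar distributed on $U(d)$, and let $G=(I-rQ)^{-1}$. Then $\|G\|\le m$. Multiplying on the left by $I-rQ$ and on the right by its adjoint verifies that
$$(1-r^2)GG^*=G+G^*-I.\tag{6}$$
We use the following concentration inequality (Meckes and Meckes, 2013). If a real function on $U(n)$ is $L$-Lipschitz in the Hilbert–Schmidt norm, then under Haar measure it exceeds its mean by $t$ with probability at most $\exp(-cnt^2/L^2)$.

**Lemma 3.** Suppose a procedure adaptively requests $n$ products with $Q$ or $Q^*$, using randomness independent of $Q$. Apply Gram–Schmidt to its inputs and outputs in chronological order, obtaining orthonormal vectors $o_1,o_2,\dots\in\mathbb C^d$. With probability tending to one as $d\to\infty$, uniformly over procedures,
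$$\|G^*o_j\|^2\le2m\quad\text{for all }j.\tag{7}$$

*Proof.* Condition on the history at the moment $o_j$ is created. The history determines $Q$ on a subspace $\mathcal D$ of dimension at most $n$. Write $Q=Q_0+Q_1$, where $Q_0$ agrees with $Q$ on $\mathcal D$ and vanishes on $\mathcal D^\perp$. By Haar invariance and induction on the products, $Q_1$ is a uniformly random isometry from $\mathcal D^\perp$ onto $(Q\mathcal D)^\perp$.

In particular, $e^{i\phi}Q_1$ has the same conditional law as $Q_1$. The function $\tau\mapsto(I-rQ_0-r\tau Q_1)^{-1}$ is analytic near the closed unit disc. Averaging over the unit circle gives
$$\mathbb E[G\mid\text{history}]=(I-rQ_0)^{-1}.$$

If $o_j$ comes from an input, or from an output of $Q$, it is orthogonal to $\mathcal D$, so $Q_0o_j=0$. If it comes from an output of $Q^*$, it is orthogonal to $Q\mathcal D$, so $Q_0^*o_j=0$. In either case, $o_j^*Go_j$ has conditional mean $1$.

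This quantity is $m^2$-Lipschitz in $Q_1$. Its real part therefore exceeds $3/2$ with probability at most $\exp(-c(d-n)/m^4)$. A union bound, (6), and $1-r^2\ge1/m$ complete the proof. ∎

Let $E:\mathbb C^{P'}\to\mathbb C^d$ be the coordinate embedding. Define
$$X=\sqrt{1-r^2}\,GE,\qquad T=\sum_{t=0}^{2m}\gamma_tQ^tE,$$
where $\gamma_t=\min\{t,2m-t\}/S$ and $S$ is chosen so that $\sqrt{1-r^2}\sum_t\gamma_tr^t=1$.

Since $r^{2m}\ge1/16$, we have $S\ge m^{3/2}/16$. Also, $|\gamma_t-r\gamma_{t-1}|\le2/S$. Consequently,
$$\sum_t\gamma_t^2\le C,\qquad\sum_t(\gamma_t-r\gamma_{t-1})^2\le C/m^2.$$
For each $t\ne0$, the matrix $E^*Q^tE$ has mean zero. By concentration, it tends to zero in probability as $d\to\infty$. Expanding $G=\sum_{t\ge0}r^tQ^t$, we conclude that with probability tending to one,
$$\|X\|\le2,\qquad\|T\|\le C,\qquad\|T^*X-I\|\le\frac1{10},\qquad\|(I-rQ)T\|\le\frac Cm.\tag{8}$$

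From now on we identify $\mathbb C^d$ with $\mathbb R^{2d}$, and $\langle\cdot,\cdot\rangle$ denotes the real inner product.

### C.3 A Smooth Binary Counter

Take a complete binary tree of height $h$, with leaves at height $0$. The children of a node $\nu$ are $\nu1$ (left) and $\nu2$ (right). Order the nodes in post-order, so that the root comes last.

The variable $z$ has one block in $\mathbb R^P$ for each pair (height, side), with the root counted as left. Hence $\dim z\le2\ell P\le p$. Nodes of the same height and side share a block.

Each node $\nu$ has an independent uniformly random unit vector $u_\nu\in\mathbb R^P$, called its *key*. If $\nu$ has height $k$, let $a_\nu$ be its block divided by $2^k$, and put
$$\xi_\nu=\langle u_\nu,a_\nu\rangle-\rho(a_\nu)/2.$$
Fix a smooth function $R$ that vanishes on $(-\infty,0]$ and is constant on $[5,\infty)$, with $0\le R'\le6$ everywhere and $R'=6$ on $[1,4]$. Define the *gate*, *ramp* and *guide* of $\nu$ by
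$$\Gamma_\nu=\chi(\xi_\nu-2),\qquad R_\nu=2^kR(\xi_\nu),\qquad U_\nu=1280\cdot2^k\big(1+\langle u_\nu,\pi(a_\nu)\rangle\big).$$

**Delayed guides.** Suppose $N_1\le m$. Call the nodes of height $k_2$ *epochs*, and call the left children of height $k_1$ *links*. Each epoch $e$ has an independent uniformly random isometry $E_e:\mathbb R^P\to\mathbb R^{P'}$.

For a link $\sigma$ below the epoch $e$, let $\sigma^+$ be its successor in post-order. This is the first leaf below the sibling of $\sigma$. Multiply the guide $U_{\sigma^+}$ by
$$\Theta_\sigma(v)=\chi\big(12\langle t_\sigma,\pi(v)\rangle-1\big),\qquad t_\sigma=TE_eu_\sigma,$$
where $v\in\mathbb C^d$ is an additional variable. We keep the name $U_{\sigma^+}$ for the product.

If $N_1>m$, there are no epochs or links, and no guide is changed.

**The counter.** Put $A_k=2590(k+1)2^k$. For a node $\nu$ of height $k$, define
$$I_\nu=\begin{cases}U_\nu,&k=0,\\ W_{\nu1}+\Gamma_{\nu1}\big(W_{\nu2}+\Gamma_{\nu2}U_\nu\big),&k>0,\end{cases}$$
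$$W_\nu=(1-\Gamma_\nu)I_\nu+\Gamma_\nu A_k+R_\nu.$$
Since $0\le R_\nu\le30\cdot2^k$ and $0\le U_\nu\le2560\cdot2^k$, induction gives
$$0\le I_\nu\le A_k,\qquad0\le W_\nu\le A_k+30\cdot2^k.\tag{9}$$
Let $\rho_k(a)=\sqrt{4^k+\|a\|^2}-2^k$, and let $k(b)$ be the height of block $b$. Define
$$F(z,v)=\sum_b\rho_{k(b)}(z_b)-W_{\rm root}.$$

To expand the recursion, introduce the weights
$$\omega_{\rm root}=1,\qquad\bar\omega_\nu=\omega_\nu(1-\Gamma_\nu),\qquad\omega_{\nu1}=\bar\omega_\nu,\qquad\omega_{\nu2}=\bar\omega_\nu\Gamma_{\nu1}.$$
Then $W_{\rm root}=\sum_{k=0}^hW^{(k)}$, where
$$W^{(k)}=\sum_{\nu\text{ of height }k}\Big[\omega_\nu(\Gamma_\nu A_k+R_\nu)+\bar\omega_\nu\Gamma_{\nu1}\Gamma_{\nu2}U_\nu\Big].\tag{10}$$
For a leaf, read $\Gamma_{\nu1}\Gamma_{\nu2}=1$. Accordingly, $F=F_\infty+\sum_{k=0}^hF_k$, where
$$F_k=\sum_{b:\,k(b)\le k}(\rho_k-\rho_{k+1})(z_b)-W^{(k)},\qquad F_\infty=\sum_b\rho_{h+1}(z_b).$$
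Finally, let $z_*$ be the block shared by all links, and set
$$\Psi(z)=\Lambda\sum_{\text{epochs }e}\bar\omega_e(z)\,E_e\,\pi(z_*/N_2),\qquad\widehat F(z)=F(z,X\Psi(z)).$$
When there are no epochs, $\Psi=0$.

**Lemma 4.** Suppose (8) holds. For $0\le j\le3$,
$$\|\nabla^jF_k\|\le C\ell\,2^{k(1-j)},\qquad\|\nabla^j\Psi\|\le\frac{C}{N_1}N_2^{1-j},\qquad\|\nabla_vF\|\le C.$$

*Proof.* Let $M_j(k)=2^{jk}\sum_\nu\|\nabla^j\bar\omega_\nu\|$, with the sum over nodes of height $k$. The weights $\bar\omega_{\nu1}$ and $\bar\omega_{\nu2}$ equal $\bar\omega_\nu$ times $1-\Gamma_{\nu1}$ and $\Gamma_{\nu1}(1-\Gamma_{\nu2})$, respectively. These two factors are nonnegative and sum to at most one. For children of height $k$, their derivatives of order $i$ are bounded by $C2^{-ki}$.

Hence $M_0(k)\le1$, and the product rule gives
$$M_j(k)\le2^{-j}M_j(k+1)+C\sum_{i<j}M_i(k+1).$$
Since $M_j(h)\le C$, induction on $j$ yields $M_j(k)\le C$ for all $k$. The same bound follows for the weights $\omega_\nu$.

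The other factors in (10) have $j$-th derivatives bounded by $C\ell2^{k(1-j)}$. Moreover, $\rho_k-\rho_{k+1}$ has the form $2^k\phi(\cdot/2^k)$, where $\phi$ and its first three derivatives are bounded. This proves the first estimate. The second follows from the product rule and $\Lambda=N_2/N_1$. The third follows from $M_0(0)\le1$ and $\|t_\sigma\|\le C$. ∎

**Lemma 5.** Suppose (8) holds. If $\xi_{\rm root}(z)<1$, then $\|\nabla\widehat F(z)\|\ge1/2$.

*Proof.* Put $v=X\Psi(z)$. By Lemma 4,
$$\|\nabla\widehat F(z)-\nabla_zF(z,v)\|\le C/N_1\le0.2.$$
It suffices to show $\|\nabla_zF(z,v)\|\ge0.7$, with $v$ held fixed.

Call a node *off* if $\xi_\nu<1$, *moving* if $1\le\xi_\nu\le4$, and *on* if $\xi_\nu>4$. The gate of an off node is locally $0$, and the gate of an on node is locally $1$.

Walk down from the root, which is off. At each node, inspect the left child, and inspect the right child only if the left one is on. Descend to an inspected child if it is off. At every visited node $\nu$, the difference $W_{\rm root}-W_\nu$ is locally independent of the block of $\nu$ and of all blocks of smaller height. The walk ends in one of two ways.

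*Case 1: an inspected child $\tau$ of $\nu$ is moving.* Differentiate in the block of $\tau$ along $u_\tau$. The derivatives of $\Gamma_\tau$ and $U_\tau$ are nonnegative, and the derivative of $R_\tau$ is at least $6\cdot\frac12=3$. By (9), the derivative of $W_\tau$ is at least $3$. The other occurrence of $\Gamma_\tau$ in $I_\nu$ has a nonnegative coefficient. The derivative of $F$ is therefore at most $1-3=-2$.

*Case 2: $\nu$ is a leaf, or both its children are on.* Locally, $I_\nu$ equals $U_\nu$ plus terms independent of the block of $\nu$.

We first check that $\Theta_\sigma(v)=1$ if $\nu=\sigma^+$. In that case $\sigma$ is on, its epoch has weight $\bar\omega_e=1$, and all other epochs have weight zero. Thus $\Psi(z)=E_e\tilde a$, where $\tilde a=\Lambda\pi(a_\sigma/\Lambda)$. Since $\xi_\sigma>4$ and $\Lambda\ge2$, we have $\langle u_\sigma,\tilde a\rangle\ge\|\tilde a\|/2$ and $\|\tilde a\|\ge1$. By (8),
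$$\langle t_\sigma,\pi(v)\rangle\ge\frac{0.4\|\tilde a\|}{\sqrt{1+4\|\tilde a\|^2}}>\frac16,$$
so $\Theta_\sigma(v)=1$.

Drop the subscript $\nu$, and write $\rho=\rho(a)$ and $\alpha=\langle u,\pi(a)\rangle$. The gradient of $F$ in this block is
$$\mathbf g=\nabla_a\big[\rho-R(\xi)-1280\,\alpha\big].$$
If $\rho\ge40$, then $\xi<1$ gives
$$\langle a,\mathbf g\rangle=\rho-\frac1\rho-R'(\xi)\Big(\xi+\frac1{2\rho}\Big)-\frac{1280\,\alpha}{\rho^2}\ge\rho-10.8\ge0.7\|a\|.$$
If $\rho<40$, then
$$\langle u,\mathbf g\rangle\le\alpha-32(1-\alpha^2).$$
This is at most $-3/4$ when $\alpha\le-3/4$. Otherwise $1-\alpha^2\ge1/16$: for $\rho\le4$ use $1-\alpha^2\ge\rho^{-2}$, and for $\rho>4$ use $\alpha<\frac12+\frac1\rho<\frac34$. It follows that $\langle u,\mathbf g\rangle\le-1$. In every case $\|\mathbf g\|\ge0.7$. ∎

### C.4 The Bilevel Instance

For $b>0$, define
$$\mathcal C_b(s,\psi)=\Big(1-\chi\big(\|s\|^2/b^2-1\big)\Big)\Big(\tfrac12\|\psi\|^2-\langle s,\psi\rangle\Big).$$
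When $\|s\|<b$, we have $\frac12\|s\|^2+\mathcal C_b(s,\psi)=\frac12\|s-\psi\|^2$.

Suppose a map $\psi$ satisfies $\|\nabla^j\psi\|\le\delta b^{1-j}$ for $0\le j\le3$, with $\delta\le1$. Rescaling to $b=1$ and applying the product rule gives, jointly in all variables,
$$\|\nabla^j\mathcal C_b(s,\psi(\cdot))\|\le C\delta b^{2-j},\qquad j=2,3.\tag{11}$$

For $\bar y=(z,w,v,s)$, with $w\in\mathbb R^{P'}$ and $s\in\mathbb R^{h+1}$, set
$$\begin{aligned}\bar g(\bar y)={}&\frac\mu2\big(\|z\|^2+\|w\|^2+\|s\|^2\big)+\frac12\big\|(I-rQ)v-\sqrt{1-r^2}\,Ew\big\|^2\\&+\mu\,\mathcal C_{N_2}(w,\Psi(z))+\mu\sum_{k=0}^h\mathcal C_{2^k}\big(s_k,\zeta F_k(z,v)\big).\end{aligned}$$
The lower-level variable is $y=\lambda\bar y$. Let $x$ have the dimension of $z$, and pad it with unused coordinates to reach dimension $p$. Define
$$g(x,y)=\lambda^2\bar g(\bar y)-\lambda\langle x,z\rangle,\qquad f(x,y)=\frac{\lambda}{\sqrt\ell}\Big(\sum_{k=0}^hs_k+\zeta F_\infty(z)\Big).$$

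**Lemma 6.** Suppose (8) holds. Then $(f,g)$ satisfies the conditions stated at the start of Appendix C, and
$$\Phi(x)=\frac{\lambda\zeta}{\sqrt\ell}\,\widehat F\Big(\frac{x}{\mu\lambda}\Big).\tag{12}$$

*Proof.* **Strong convexity and smoothness.** The second term of $\bar g$ equals
$$\tfrac12\|(I-rQ)(v-Xw)\|^2\ge\tfrac\mu2\|v-Xw\|^2.$$
Since $\|X\|\le2$, the Hessian of the first line of $\bar g$ lies between $(\mu/9)I$ and $CI$. By Lemma 4 and (11), the Hessian of the second line has norm at most
$$C\mu(1/N_1+\ell^2\zeta)\le Cc_1\mu\le\mu/18.$$
Thus $g$ is $\mu/18$-strongly convex in $y$ and jointly $C$-smooth.

**Lipschitz Hessian.** By (11) and (5),
$$\|\nabla^3\bar g\|\le C\mu\Big(\frac1{N_1N_2}+\ell\zeta\sum_{k\ge0}2^{-k}\Big)\le C\lambda.$$
Hence $\|\nabla^3g\|\le C$.

**Lower-level solution.** Consider the point
$$z=\frac{x}{\mu\lambda},\qquad w=\Psi(z),\qquad v=Xw,\qquad s_k=\zeta F_k(z,v).$$
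Here $\|w\|<N_2$ and $|s_k|<2^k$. Near this point, $\bar g$ is therefore $\frac\mu2\|z\|^2$ plus a sum of squares that vanish at the point. So $\nabla_yg=0$ there, which proves (12).

At $x=0$, all coordinates of $\bar y$ vanish except $s_0=-1280\zeta$. Hence $\|y^*(0)\|\le1$.

**Upper level.** Using $h<\ell$ and $2^h\ge\kappa$, we obtain
$$\|\nabla f\|\le1+\sqrt2\,\zeta,\qquad\|\nabla^2f\|\le\frac{\zeta}{\lambda2^h}\le1.$$
By (9), $\widehat F(0)-\inf\widehat F\le C\ell2^h$. The initial gap of $\Phi$ is therefore at most $C\ell^{5/2}\epsilon\kappa^{-3}2^h\le C$. ∎

Since $\zeta/(\mu\sqrt\ell)=4\sqrt\epsilon$, Lemmas 5 and 6 give, whenever (8) holds,
$$\xi_{\rm root}\big(x/(\mu\lambda)\big)<1\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge2\sqrt\epsilon.\tag{13}$$

### C.5 Proof of Theorem 2

Divide the algorithm's calls into phases, one for each non-root node in post-order. The phase of a leaf $\sigma^+$ contains $n_0$ calls. Every other phase contains one call. Let $n$ be the total. If the algorithm makes fewer than $n$ calls, pad it with dummy calls.

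**The truncated run.** During the phase of $\nu$, answer the algorithm using a truncated instance. This instance sets the gates and ramps of $\nu$ and of all later nodes to zero. If $\nu=\sigma^+$, it also sets $\Theta_\sigma=0$.

We record what these answers depend on. Except for the first node, the coefficient of each guide in (10) contains the gate of the preceding node. Indeed, the predecessor of an internal node is its right child. The predecessor of a leaf is the left sibling of the lowest right child on its path to the root. In the same way, $\bar\omega_e$ contains the gate of the node preceding the first leaf of $e$, if there is one. This gives three properties.

1. Queries made up to and including the phase of $\nu$ are determined without using $u_\nu$. The output is determined without using $u_{\rm root}$.
2. Answers given before the phase of the first leaf of an epoch $e$ do not use $E_e$.
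3. The vector $t_\sigma$ is not used until the phase of $\sigma^+$ has ended.

The truncated run can be simulated by products with $Q$ and $Q^*$. Each call needs four products for the quadratic term, including the product with the queried vector $v$. After the phase of $\sigma^+$, we compute $t_\sigma$ with $2m$ further products.

Apply Lemma 3 to this simulation. Each call creates at most $8$ vectors $o_j$, and each computation of $t_\sigma$ creates at most $4m$. For large $d$, both (7) and (8) hold with probability at least $0.99$.

**Undiscovered gates remain zero.** The inequality $\xi_\tau\ge0$ requires $u_\tau$ to have correlation at least $1/2$ with the queried block. By property 1, for a query in or before the phase of $\tau$, this has probability at most $e^{-P/8}$. The same bound applies to the root key and the output.

There are at most $2^{C\ell}$ such pairs. Since $P/\ell$ is large, with probability at least $0.99$ all these values $\xi_\tau$ are negative. The corresponding gates and ramps then vanish in a neighborhood of the query.

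**Delayed guides remain zero.** Fix a link $\sigma$ in an epoch $e$. Write
$$t_\sigma=GYE_eu_\sigma,\qquad Y=(I-rQ)T.$$
When (7) and (8) hold, each row vector $o_j^*GY$ satisfies
$$\|o_j^*GY\|^2\le C/m.\tag{14}$$
Split the vectors $o_j$ created by the end of the phase of $\sigma^+$ into three groups. Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto their complex spans.

*Group 0: vectors created before the phase of the first leaf of $e$.* They do not depend on $E_eu_\sigma$, which is uniform on the sphere of $\mathbb R^{P'}$. There are at most $Cnm$ of them. By (14), the conditional mean of $\|\Pi_0t_\sigma\|^2$ is at most $Cn/P'$. For large $P'$, Markov's inequality gives $\|\Pi_0t_\sigma\|\le1/50$ for all links, except with probability $0.01$.

*Group 1: the remaining vectors created before the phase of $\sigma$.* An epoch has at most $2N_2$ phases and at most $\Lambda$ links. Since $N_1\le m$, this group has at most
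$$C(N_2+m\Lambda)\le Cm\Lambda$$
vectors. They do not depend on $u_\sigma$. By (14), the conditional mean of $\|\Pi_1t_\sigma\|^2$ is at most $C\Lambda/P\le Cc_1$.

The map $u\mapsto\|\Pi_1TE_eu\|$ is $C$-Lipschitz. Concentration on the sphere therefore gives $\|\Pi_1t_\sigma\|\le1/50$, except with probability $e^{-cP}$. A union bound over links costs at most $0.01$.

In these two arguments we condition on all randomness except $E_e$ and $u_\sigma$, respectively. We use only (8) and the bounds (7) for the vectors in the group. Those events are determined by the conditioning.

*Group 2: vectors created in the phases of $\sigma$ and $\sigma^+$.* There are at most $8(n_0+1)\le16c_1m$ of them. By (14), $\|\Pi_2t_\sigma\|^2\le Cc_1\le50^{-2}$.

Every vector $v$ queried in the phase of $\sigma^+$ lies in the span of the three groups. Hence
$$\langle t_\sigma,\pi(v)\rangle\le\frac{\sqrt3}{50}<\frac1{12},$$
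and $\Theta_\sigma$ vanishes in a neighborhood of $v$.

**Completing the proof.** With probability at least $3/4$, all the preceding events hold. The true and truncated instances then agree near every query, so by induction the two runs coincide. The instance is admissible by Lemma 6, and the output satisfies $\|\nabla\Phi(\bar x)\|^2\ge4\epsilon$ by (13).

By averaging, some fixed admissible instance has failure probability at least $3/4$ over the algorithm's randomness. The choices of $P'$ and $d$, and hence of $q$, do not depend on the algorithm.

It remains to count the calls. We always have $n\ge2^h$. If $N_1\le m$, there are $2^{h-1}/N_1$ links, so $n\ge c2^hm/N_1$. If $N_1>m$, this bound follows from $n\ge2^h$. By the choice of $N_1$,
$$\frac m{N_1}\ge c\min\big\{\sqrt\kappa,\sqrt{\kappa P\eta}\big\}=c\min\big\{\sqrt\kappa,\sqrt P\,\epsilon^{1/4}\big\}.$$
Substituting $2^h\ge\kappa^3/(2\epsilon\ell^{5/2})$ and $P\ge p/(4\ell)$ gives
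$$n\ge\frac{c\,\mathcal T(\kappa,\epsilon,p)}{\ell^3}.$$
Since $\ell=O(\log(\kappa/\epsilon))$, Theorem 2 follows. ∎
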